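\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Thermostat Makes Every Iterate of Two-Point Zeroth-Order SGD Optimal, and No Decreasing Stepsize Schedule Does}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the iterates of two-point Gaussian zeroth-order SGD can attain the minimax rate without averaging and without knowledge of the horizon. They can, after one scalar modification: the finite difference is rounded at random, on a grid selected by an integer counter. For a $\mu$-strongly convex objective with $G$-Lipschitz, possibly nonsmooth samples, we prove that with probability at least $1-\delta$,
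\[
f(x_t)-f(x^*)=\cO\!\left(\frac{G^2\,\big(d+\log((t+T_0)/\delta)\big)}{\mu(t+T_0)}\right)\qquad\text{for all }t\ge0,
\]
where $T_0$ is the stepsize offset. An analogous bound holds for convex objectives. Both logarithms are added to the dimension, so in high dimension the rates are minimax optimal up to universal constants. The unmodified recursion does not have this property. On a smooth, strongly convex problem with bounded noise, its last iterate exceeds the optimal error by a factor of order $\log T$ with probability close to one. On convex problems, every nonincreasing stepsize sequence loses an unbounded factor. Both results come from viewing the method as a Langevin dynamics. The objective can control the temperature of the standard method and use it to drive the iterates uphill. The counter holds the temperature fixed, which lets us compare the trajectory with a Gibbs measure.
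\end{abstract}

\section{Introduction}

We consider the convex problem
\begin{equation}
\min_{x\in\RR^d}f(x)=\EE_\xi[f(x;\xi)]
\end{equation}
when each sample $\xi$ can be evaluated at two points and no derivatives are available. The standard method probes a Gaussian direction and moves along it in proportion to the observed difference \citep{NS17,DJWW15}. It stores only the current point, which is why it is used for very large models \citep{MeZO}. If such a run can be stopped at any time, one wants the current point to be as good as the output of any algorithm with the same number of queries.

For $G$-Lipschitz samples, the best possible error after $T$ samples has order $G^2d/(\mu T)$ under $\mu$-strong convexity, and $GR\sqrt{d/T}$ when the minimizer is within distance $R$. \citet{Ye26} gave a direct high-probability analysis of the last iterate for $L$-smooth, strongly convex problems in the regime $d\ge16\log(6T/\delta)$. The noise term in that bound exceeds the optimal one by the product of $\kappa=L/\mu$, $\log T$ and a confidence logarithm. This leaves open whether the loss belongs to the proof or to the method.

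First-order theory suggests that it belongs to the method. The last iterate of subgradient descent loses a factor $\log T$ with the classical stepsizes \citep{HLPR19}, and no horizon-free schedule is optimal \citep{KS26}. Zeroth-order noise, however, is nearly isotropic. The iterates therefore resemble a Langevin diffusion, and a convex function at equilibrium at temperature $\tau$ exceeds its minimum by only $\cO(\tau d)$. There is no logarithm in this picture.

The picture fails in two ways. The iterates need not be near equilibrium, because flat directions relax as slowly as the run itself. Moreover, the temperature is proportional to $\EE\|\nabla f(x_t;\xi)\|^2$ and so depends on the state. We show that the first failure is harmless and that the second costs a multiplicative logarithm.

\paragraph{Contributions.}
\begin{enumerate}
\item[(i)] We add a \emph{thermostat}, consisting of one integer counter and a random rounding. Every iterate then has error $\cO(G^2D_t/(\mu t))$ in the strongly convex case and $\cO(GR\sqrt{D_t/t})$ in the convex case, where $D_t\asymp d+\log((t+T_0)/\delta)$ (Theorem~\ref{thm:upper}). No smoothness or dimension condition is needed.
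\item[(ii)] We prove that the unmodified recursion, including the algorithm of \citet{Ye26} under its own assumptions, can lose a factor $\log\min\{d,\kappa\}$ on a typical run (Theorem~\ref{thm:lower}). No nonincreasing stepsize sequence makes all its iterates optimal (Corollary~\ref{cor:schedule}).
\item[(iii)] We bound the last iterate by steering a diffusion from a restricted Gibbs measure to the algorithm's trajectory. The first-order $\log T$ appears as the cost of steering, and is therefore added to $d$.
\end{enumerate}

Section~\ref{sec:prelim} describes the algorithms and Section~\ref{sec:main} states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. The appendices prove the supporting lemmas.

\subsection{Related Work}

\paragraph{Two-point methods.}
\citet{DJWW15} and \citet{Sh17} obtained the optimal dimension dependence for averaged iterates. Inserting the latter's second-moment bound into the analysis of \citet{SZ13} gives expected last-iterate bounds with an extra factor $\log T$. The closest work is \citet{Ye26}, which allows sub-Gaussian gradient noise. Our upper bound requires bounded noise but no smoothness. Table~\ref{tab} compares the rates.

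\paragraph{Last iterates of first-order methods.}
The logarithm can be removed by stepsizes tailored to the horizon \citep{JNN19,ZG25,DCMM23,LZ23}, or by querying at a running average \citep{Cu19}. Otherwise it can persist even in dimension one \citep{BCCP26}. Our hard instance adapts the chain of affine functions of \citet{HLPR19}. Such a chain raises the error by about $\eta G^2$ per time scale, where $\eta$ is the stepsize. This is negligible beside the zeroth-order noise floor $\eta G^2d$, so a new mechanism is needed to gain $\eta G^2d$ per scale.

\paragraph{Langevin dynamics and couplings.}
The $\tau d$ estimate underlies annealing for convex problems \citep{KV06}, and \citet{MC08} observed that random-perturbation noise acts as annealing noise. Transport by a state-dependent temperature is known in physics \citep{Bu87}. Steering one process onto another and paying through Girsanov's theorem is the method of \citet{ATW06}. Its discrete relatives are the shifted divergences of \citet{FMTT18} and \citet{AC24}; \citet{BFG25} treat nonsmooth potentials. We also use the Gaussian coupling of \citet{Fo85}, in the form given by \citet{Le13}. Unbiased rounding is common in gradient compression \citep{QSGD}.

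\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
Reference & Recursion & Guarantee & Last-iterate error\\\hline
\citet{SZ13} & standard & expectation & $\cO(G^2d\log T/(\mu T))$\\
\citet{Ye26} & standard & high probability & $\cO(\kappa\sigma^2d\,\Gamma\log T/(\mu T))$\\
Corollary~\ref{cor:ye} & standard & typical run & $\Omega(\sigma^2d\log\min\{d,\kappa\}/(\mu T))$\\
Theorem~\ref{thm:upper} & thermostat & high probability & $\cO(G^2(d+\log(T/\delta))/(\mu T))$\\\hline
\end{tabular}
\caption{Leading terms for strongly convex problems with stepsizes of order $1/(\mu t)$. The middle rows concern smooth problems with noise level $\sigma$, and $\Gamma\ge\log(1/\delta)$. The other rows concern Lipschitz samples.}\label{tab}
\end{table}

\section{Preliminaries and Assumptions}\label{sec:prelim}

\subsection{Preliminaries}

Write $\Delta(x)=f(x)-f(x^*)$ and $\Delta_t=\Delta(x_t)$, and let $\cF_t$ be the history before step $t$. The letters $C,c$ denote positive universal constants that may change between occurrences. Step $t$ draws $u_t\sim\mathcal N(0,I_d)$ and a fresh sample $\xi_t$, and computes
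\begin{equation}\label{eq:diff}
b_t=\frac{f(x_t+\alpha_tu_t;\xi_t)-f(x_t-\alpha_tu_t;\xi_t)}{2\alpha_t}.
\end{equation}
The \emph{standard recursion} is
\begin{equation}\label{eq:standard}
x_{t+1}=x_t-\eta_ta_tv_t,\qquad a_t=c_tb_t,\quad v_t=c_tu_t,
\end{equation}
where either $c_t=1$ throughout or $c_t=\sqrt d/\|u_t\|$ throughout. The algorithm of \citet{Ye26} is the second version, with $\eta_t=4/(\mu(t+32d\kappa))$ and $\alpha_t=(d(T+32d\kappa))^{-1/2}$.

\begin{algorithm}[t]
\caption{Two-Point Gaussian Zeroth-Order SGD with a Thermostat}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} initial point $x_0$, scale $H$, step lengths $h_t$. Set $q_0=0$.
\FOR{$t=0,1,2,\dots$}
\STATE Compute $b_t$ by Eq.~\eqref{eq:diff} with $\alpha_t=h_t\sqrt d$.
\STATE Let the grid be the odd integers if $q_t=0$, and all integers if $q_t>0$.
\STATE Round $b_t/(2H)$ at random to an adjacent grid point $n_t$, preserving its mean.
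\STATE Set $x_{t+1}=x_t-h_tn_tu_t$ and $q_{t+1}=q_t+n_t^2-1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has the same mean update as the plain standard recursion with $\eta_t=h_t/(2H)$. The counter $q_t$ is always a nonnegative integer, and $\sum_{k<t}n_k^2=t+q_t$. As long as $q_t$ stays small, noise is therefore injected at a rate that the objective cannot influence.

\subsection{Assumptions}

\begin{assumption}\label{ass}
The function $f$ is convex on $\RR^d$ and has a minimizer $x^*$. For almost every $\xi$, the sample $f(\cdot;\xi)$ is $G$-Lipschitz on a set $\cX$.
\end{assumption}

The samples need not be convex or differentiable. Let $f_\alpha(x)=\EE f(x+\alpha u)$ with $u\sim\mathcal N(0,I_d)$.

\begin{proposition}[Rounded differences]\label{prop:round}
If the samples are $H$-Lipschitz on $\RR^d$, then
\[
\EE[n_tu_t\mid\cF_t]=\frac{\nabla f_{\alpha_t}(x_t)}{2H},\qquad \EE[e^{n_t^2/2}\mid\cF_t]\le C.
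\]
If $q_t>0$, then also $\EE[e^{\lambda(n_t^2-3/4)}\mid\cF_t]\le1$ for $0\le\lambda\le c$.
\end{proposition}

\begin{proof}
The first identity is Gaussian integration by parts. Given $\cF_t$ and $\xi_t$, the variable $b=b_t/(2H)$ is an odd, $\frac12$-Lipschitz function of $u_t$. Hence $\EE b^2\le1/4$ and $\PP(|b|>s)\le2e^{-2s^2}$. The second claim follows from $n_t^2\le2b^2+8$. If $q_t>0$, rounding adds variance at most $1/4$, so $\EE[n_t^2\mid\cF_t]\le1/2$. The last expectation is then at most $1-\lambda/4+C\lambda^2$.
\end{proof}

\section{Main Results}\label{sec:main}

Fix $\delta\in(0,1)$ and define
\[
T_t=t+T_0,\qquad D_t=d+\log(T_t^2/\delta).
\]
For $\lambda\ge3$, the equation $T_0=\lambda D_0$ has a unique solution $T_0\ge3$, and $D_t/T_t$ is then decreasing. We specify $T_0$ in this way.

\begin{theorem}[Every iterate is optimal]\label{thm:upper}
There are universal constants $C_0,C$ such that the following hold for Algorithm~\ref{alg} with $H=2G$.
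\begin{enumerate}
\item[(a)] Let $f$ be $\mu$-strongly convex, let $\bar\Delta>0$ be an upper bound on $\Delta_0$, and let Assumption~\ref{ass} hold with $\cX=\{x:\Delta(x)\le C_0\bar\Delta\}$. Take $T_0=C_0G^2D_0/(\mu\bar\Delta)$ and $h_t=C_0G/(\mu T_t)$. With probability at least $1-\delta$,
\[
\Delta_t\le\frac{CG^2D_t}{\mu T_t}\qquad\text{for all }t\ge0.
\]
\item[(b)] Let Assumption~\ref{ass} hold with $\cX=\RR^d$, and let $\|x_0-x^*\|\le R$. Add the known penalty $G(\|x-x_0\|-R)_+$ to each sample, and take $T_0=C_0D_0$ and $h_t=R\sqrt{C_0/(D_tT_t)}$. With probability at least $1-\delta$,
\[
\Delta_t\le CGR\sqrt{D_t/T_t}\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Smooth problems]\label{cor:smooth}
Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $f(\cdot;\xi)-f$ be $\sigma$-Lipschitz. With the parameters of Theorem~\ref{thm:upper}(a) for $\bar\Delta=\Delta_0+\sigma^2/L$ and $G=\sigma+\sqrt{2LC_0\bar\Delta}$, one has $T_0\asymp\kappa D_0$ and, with probability at least $1-\delta$,
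\[
\Delta_t\le\frac{C(\sigma^2+L\Delta_0)D_t}{\mu T_t}\qquad\text{for all }t\ge0.
\]
\end{corollary}

\begin{proof}
Assumption~\ref{ass} holds because $\|\nabla f(x)\|^2\le2L\Delta(x)$.
\end{proof}

For the standard recursion, the error can far exceed the noise floor $\eta\sigma^2d$.

\begin{theorem}[The standard recursion can be driven uphill]\label{thm:lower}
There are universal constants $K_0,c$ with the following property. Let $K_0\le K\le d$, $T\le e^d$, $\sigma>0$ and $\eta_0\ge\dots\ge\eta_{T-1}=:\eta>0$. Put $\Lambda=\sum_{t<T}\eta_t$, $E=\eta\sigma^2d$ and $R=\sqrt{\Lambda E}/10$, and assume
\begin{equation}\label{eq:steps}
\Lambda\le4T\eta,\qquad\eta_0\le\frac{\Lambda}{Kd},\qquad\max_{t<T}\alpha_t\le\frac R{Kd}.
\end{equation}
For each $\mu\in[1/\Lambda,4/\Lambda]$ there is a $\mu$-strongly convex problem with $(100\eta d)^{-1}$-smooth samples, $\|\nabla f(x;\xi)-\nabla f(x)\|\le\sigma$, $\|x_0-x^*\|=R$ and $\Delta_0\le E$, on which Eq.~\eqref{eq:standard} satisfies
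\[
\PP\big(\Delta_T\ge cE\log K\big)\ge1-K^{-1/2}.
\]
If only convexity is required, the samples can also be taken $2\sigma$-Lipschitz on $\RR^d$.
\end{theorem}

\begin{corollary}[The classical schedule]\label{cor:ye}
Let $K=\min\{d,\kappa\}\ge K_0$, $T=\lceil32d\kappa\rceil\le e^d$ and $\sigma\ge5\mu d$. There is a $\mu$-strongly convex problem with $L$-smooth samples, noise bounded by $\sigma$ and $\Delta_0\le\sigma^2/L$, on which the algorithm of \citet{Ye26} has
\[
\Delta_T\ge\frac{c\,\sigma^2d\log K}{\mu T}
\]
with probability at least $1-K^{-1/2}$. For $\kappa=d$, the factor $\log K$ is of order $\log T$.
\end{corollary}

\begin{corollary}[All nonincreasing schedules]\label{cor:schedule}
Let $d$ be sufficiently large, let $(\eta_t)$ be deterministic and nonincreasing, and let $\alpha_t\le R/d^3$. Suppose that Eq.~\eqref{eq:standard} satisfies $\PP(\Delta_T\le AGR\sqrt{d/T})\ge0.9$ for every $1\le T\le d^7$ and every problem in Theorem~\ref{thm:upper}(b). Then $A\ge c\sqrt{\log d}$.
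\end{corollary}

\begin{remark}[Interpretation]
On the problems of Corollaries~\ref{cor:ye} and~\ref{cor:schedule}, Algorithm~\ref{alg} incurs no logarithmic factor. The condition on $\sigma$ in Corollary~\ref{cor:ye} only fixes units, since the radius in \citet{Ye26} is not scale invariant.

When $D_T=\cO(d)$ and $T\ge T_0$, Theorem~\ref{thm:upper} matches the minimax rates. For (b), see \citet{DJWW15}. For (a), use the same kind of Gaussian example: $f(x;\xi)=\frac\mu2\|x\|^2-\ip\xi x$ with $\xi\sim\mathcal N(\theta,G^2I/d)$ and $\theta\sim\mathcal N(0,G^2I/T)$. Each sample reveals two linear functionals of $\xi$, so the posterior precision has trace at most $3dT/G^2$. At least $d/2$ directions retain variance $G^2/(6T)$, which forces an error of order $G^2d/(\mu T)$. Truncating $\xi$ at norm $CG$ changes the experiment negligibly when $\log T=\cO(d)$.
\end{remark}

\section{Convergence Analysis of the Thermostat}\label{sec:upper}

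Theorem~\ref{thm:upper} follows by induction from an estimate on one time window.

\begin{proposition}[One window]\label{prop:window}
There is a universal $C_*\ge1$ with the following property. Let Assumption~\ref{ass} hold on $\RR^d$ with Lipschitz constant $H$. Let $0\le S<T$, $B\ge d+\log T$ and $\varepsilon>0$ satisfy
\[
\varepsilon(T-S+B)\le1,\qquad0\le h_t-h_{t+1}\le\varepsilon h_T\quad(S\le t<T).
\]
Fix $z$ with $\Delta(z)\le Hh_TB$. Outside an event of probability $e^{-B}$, the inequalities
\begin{equation}\label{eq:hyp}
\|x_S-z\|^2\le h_T^2B(T-S),\qquad\varepsilon\sum_{t=S}^{T-1}\Delta_t\le Hh_TB
\end{equation}
imply $\Delta_T\le C_*Hh_TB$.
\end{proposition}

To prove it, rescale $x$ and $f$ so that $H=h_T=1$. Then $1\le h_t\le1+\varepsilon(T-t)\le2$ in the window. The function $\varphi=f_{\sqrt d}$ is smooth and convex, and
\begin{equation}\label{eq:phi}
f\le\varphi\le f+d,\qquad\varphi\le f_{\alpha_t}\le\varphi+(h_t-1)d,\qquad\|\nabla\varphi\|\le1,\qquad\operatorname{tr}\nabla^2\varphi\le1.
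\end{equation}
The first three bounds follow from Jensen's inequality and the Lipschitz property. The last follows from $\operatorname{tr}\nabla^2f_\alpha(x)=\alpha^{-1}\EE\ip{\nabla f(x+\alpha u)}u$, and is the reason for our choice of $\alpha_t$.

\subsection{Extracting a Brownian Motion}

The integer $n_t$ depends on $u_t$. This dependence can be removed by moving $u_t$ a distance that does not grow with $d$.

\begin{lemma}[Gaussian coupling]\label{lem:couple}
Suppose that the law of $u$ has density at most $1/p$ with respect to $\mathcal N(0,I_d)$. Then $u$ can be coupled with a standard Brownian motion $(W_a)_{a\le1}$ so that $\EE\exp(\|u-W_1\|^2/8)\le p^{-1/2}$.
\end{lemma}

Given $\cF_t$ and $n_t=j$, the lemma applies to $u_t$ with $p=p_j:=\PP(n_t=j\mid\cF_t)$. We may therefore generate step $t$ in the following order: first $n_t$, then a Brownian motion $W^t$ independent of $(\cF_t,n_t)$, and finally $u_t=W^t_1+r_t$. This does not change the law of the algorithm. We include these variables in $\cF_{t+1}$. Proposition~\ref{prop:round} gives
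\begin{equation}\label{eq:r}
\EE[n_tr_t\mid\cF_t]=\tfrac12\nabla f_{\alpha_t}(x_t),\qquad\EE[e^{\|r_t\|^2/8}\mid\cF_t]\le\sum_j\sqrt{p_j}\le C.
\end{equation}

\subsection{The Steered Diffusion}

Let $C_1$ be the constant of Lemma~\ref{lem:good} below, and put $A=4(T-S+C_1B)$. Draw $Y_S$ independently, with density proportional to $e^{-\varphi}$ on the ball of radius $\sqrt{AB}$ about $z$, and include it in $\cF_S$. Given $Y_t$, set $e_t=x_t-Y_t$ and $Y_{t+1}=Y^t(1)$, where $Y^t(0)=Y_t$ and
\begin{equation}\label{eq:Y}
dY^t(a)=-h_tn_t\,dW^t_a-\tfrac12h_t^2n_t^2\nabla\varphi(Y^t(a))\,da+k_te_t\,da.
\end{equation}
The steering coefficient $k_t$, chosen below, is determined by $(\cF_t,n_t)$. We collect the fluctuations of step $t$ in
\[
\chi_t=1+n_t^2+\|r_t\|^2+I_t^2,\qquad I_t=\max_{p\in\{x_t,Y_t\}}\sup_{a\le1}\Big|\int_0^a\ip{\nabla\varphi(p-h_tn_tW^t_s)}{dW^t_s}\Big|.
\]
Given $(\cF_t,n_t)$, both integrals have quadratic variation at most one. Proposition~\ref{prop:round}, Eq.~\eqref{eq:r} and H\"older's inequality thus give
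\begin{equation}\label{eq:chi}
\EE[e^{c\chi_t}\mid\cF_t]\le C.
\end{equation}

\begin{lemma}[Fluctuations and the counter]\label{lem:good}
There is a universal $C_1\ge1$, independent of the choice of $Y_S$ and $k_t$, such that with probability at least $1-e^{-3B}$,
\[
\max_{t\le T}q_t\le C_1B,\qquad\max_{S\le t<T}\chi_t\le C_1B,\qquad\sum_{t=S}^{T-1}\frac{\chi_t(\chi_t+q_t)}{T-t+B}\le C_1B.
\]
\end{lemma}

Define a countdown, a potential and an energy by
\[
N_t=T-t+6C_1B-2q_t,\qquad\Phi_t=\frac{\|e_t\|^2}{N_t},\qquad\cE_t=\sum_{j=S}^{t-1}(1+n_j^2)\frac{\|e_j\|^2}{N_j^2}.
\]
Call step $t$ \emph{active} if all earlier steps of the window are active, $\max\{q_t,n_t^2\}\le C_1B$, and $\Phi_t+\cE_t\le C_2B$. Set $k_t=2n_t^2/N_t$ on active steps and $k_t=0$ otherwise.

\begin{lemma}[Tracking]\label{lem:track}
For a sufficiently large universal $C_2$, the following holds outside an event of probability $2e^{-3B}$: Eq.~\eqref{eq:hyp} implies $q_T\le C_1B$ and $\|e_T\|\le CB$.
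\end{lemma}

This is where the thermostat is used. In step $t$ the diffusion descends for a time proportional to $n_t^2$, while the algorithm descends for a unit time. The mismatch is $q_{t+1}-q_t$, so it can be summed by parts.

\subsection{Comparison with the Gibbs Measure}

\begin{lemma}[Unsteered diffusion]\label{lem:gibbs}
Let $dZ_s=dW_s-\frac12\nabla\varphi(Z_s)\,ds$, where $Z_0$ has the law of $Y_S$. For each $J\ge1$ there is $J'$, depending only on $J$, such that
\[
\PP\Big(\sup_{s\le A}\varphi(Z_s)>\varphi(z)+J'B\Big)\le e^{-JB}.
\]
\end{lemma}

The lemma uses only the invariance of $e^{-\varphi}$, and no mixing estimate.

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Absorb the last term of Eq.~\eqref{eq:Y} into the Brownian motion. This requires the drift $k_te_t/(h_tn_t)$, read as zero when $n_t=0$. On active steps $n_t^2\le N_t$, so the definition of the last active step gives the deterministic bound
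\[
\sum_t\frac{k_t^2\|e_t\|^2}{h_t^2n_t^2}\le4\sum_{t\text{ active}}\frac{n_t^2\|e_t\|^2}{N_t^2}\le4C_2B.
\]
By Girsanov's theorem there is a measure $\widetilde\PP$ under which $Y$ solves Eq.~\eqref{eq:Y} without steering and $Y_S$ has the same law. The Cauchy--Schwarz inequality gives $\PP(\cdot)\le e^{2C_2B}\widetilde\PP(\cdot)^{1/2}$.

Under $\widetilde\PP$, the process $Y$ is a time change of the diffusion $Z$. Its total elapsed time is $\sum_th_t^2n_t^2\le4(T-S+q_T)$, which is at most $A$ when $q_T\le C_1B$. Lemma~\ref{lem:gibbs} with $J=4C_2+6$ therefore yields
\[
\PP\big(q_T\le C_1B,\ \varphi(Y_T)>\varphi(z)+CB\big)\le e^{-3B}.
\]
Combine this with Lemma~\ref{lem:track}. Outside probability $3e^{-3B}\le e^{-B}$, Eq.~\eqref{eq:hyp} implies
\[
f(x_T)\le\varphi(Y_T)+\|e_T\|\le\varphi(z)+CB\le f(x^*)+C_*B.\qedhere
\]
\end{proof}

\subsection{Induction Proof of Theorem~\ref{thm:upper}}

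\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C_0=256C_*^3$. In case (a), first replace the samples by their extensions from Lemma~\ref{lem:extend}. In case (b), work with the penalized objective, which dominates $f$ and has the same minimum. In both cases the samples are now $H$-Lipschitz on $\RR^d$ and the objective is convex.

In case (a), strong convexity and the Lipschitz bound at a boundary point of $\cX$ give $C_0\bar\Delta\le2G^2/\mu$. Hence $T_t\ge C_0D_t$ in both cases. Moreover, $h_t$ and $h_tD_t$ are nonincreasing, and $h_tT_t$ is nondecreasing. Finally, $Hh_0D_0$ equals $2\bar\Delta$ in case (a) and $2GR$ in case (b), so it is at least $2\Delta_0$. We prove by induction that
\begin{equation}\label{eq:ind}
\Delta_t\le C_*Hh_tD_t.
\end{equation}
This holds at $t=0$.

\paragraph{The window.}
For $T\ge1$, put
\[
S=\max\{0,T-\lfloor T_T/(8C_*)\rfloor\},\qquad B=D_T,\qquad\varepsilon=4/T_T.
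\]
For $S\le t<T$ we have $h_t\le2h_T$ and $h_t-h_{t+1}\le h_t/T_{t+1}\le\varepsilon h_T$. Also $\varepsilon(T-S+B)\le1$. If Eq.~\eqref{eq:ind} holds before time $T$, then
\[
\varepsilon\sum_{t=S}^{T-1}\Delta_t\le\frac1{2C_*}\cdot2C_*Hh_TD_T=Hh_TB.
\]

\paragraph{The initial distance.}
If $S=0$, take $z=x_0$. This is allowed because $\Delta_0\le Hh_0D_0/2\le Hh_TB$. If $S>0$, take $z=x^*$ and note that $T-S\ge T_T/(16C_*)$. In case (a), $\Delta_S\le2C_*\bar\Delta$, so $x_S\in\cX$ and
\[
\|x_S-x^*\|^2\le2\Delta_S/\mu\le8C_*h_T^2D_TT_T/C_0.
\]
In case (b), the penalty gives $\|x_S-x^*\|\le2R+\Delta_S/G\le4C_*R$, so
\[
\|x_S-x^*\|^2\le16C_*^2h_T^2D_TT_T/C_0.
\]
Both bounds are at most $h_T^2B(T-S)$.

\paragraph{Conclusion.}
By Proposition~\ref{prop:window}, the probability that Eq.~\eqref{eq:ind} first fails at time $T$ is at most $e^{-D_T}$. Also $\PP(\|u_t\|>3\sqrt{D_t})\le e^{-D_t}$. All these probabilities sum to at most $\delta$. On the complementary event in case (a), every query point has gap at most $(C_*+3)Hh_tD_t\le C_0\bar\Delta$ and so lies in $\cX$. The runs on the original and the extended samples then coincide.
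\end{proof}

\section{Lower Bound for the Standard Recursion}\label{sec:lower}

The instance has three blocks, $x=(w,z,y)$. The scalar $w$ is a clock that switches the sample noise on and off. The high-dimensional block $y$ is a thermometer, whose norm follows the noise level. The thermometer decides which of two convex functions the block $z$ descends, and alternating between them drives $z$ uphill.

Rescale $x$ and $f$ so that $\Lambda=R=1$ and $E=100$. Then
\[
\mu\in[1,4],\qquad\sigma^2=\frac{100}{\eta d},\qquad\frac1{4T}\le\eta\le\eta_t\le\frac1{Kd},\qquad\alpha_t\le\frac1{Kd}.
\]
We call $s_t=\sum_{j<t}\eta_j$ the time of step $t$, so that $s_T=1$. Let $m=\lfloor\log K/(50\log100)\rfloor$ and $M=100^m$. Thus $M^{50}\le K$, and $M$ is as large as needed once $K_0$ is large.

\subsection{An Ascending Chain of Descent Steps}

Choose $g_1,\dots,g_m\in\RR^m$ with
\[
\|g_j\|^2=100^jM,\qquad\ip{g_i}{g_j}=-4\cdot100^{\min\{i,j\}}M\quad(i\ne j).
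\]
They exist because the normalized Gram matrix has off-diagonal entries $-4\cdot10^{-|i-j|}$ and is diagonally dominant. Note that $\|g_j\|\le M$. Put $g_0=0$, $\ell_0=0$ and $\ell_j(z)=4-3j+\ip{g_j}z$ for $j\ge1$.

Divide $[0,1]$ into consecutive stages $0,1,\dots,m$, where stage $j\ge1$ has length $100^{-j}/M$. Let $\bar z(0)=0$ and $\bar z'=-g_j$ in stage $j$. Then $\|\bar z\|\le M^{-1/2}$. After a fraction $r$ of stage $j\ge1$, the values at $\bar z$ satisfy
\[
\ell_j=j-r,\qquad\ell_i=j+4r-3(i-j)\quad(i>j),\qquad\ell_i\le i\quad(i<j).
\]
Consequently, throughout each stage $j\ge0$ and for every $i\ne j$,
\begin{equation}\label{eq:chain}
\ell_i(\bar z)\le\ell_j(\bar z)-1\ \text{ if $i-j$ is even},\qquad\ell_i(\bar z)\le\ell_j(\bar z)+2\ \text{ if $i-j$ is odd}.
\end{equation}
At the end, $\ell_m(\bar z(1))=m-1$.

\subsection{The Instance}

For $y\in\RR^{d-m-1}$ put $\rho=M^2\|y\|$, and define
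\[
p_j(z,y)=\begin{cases}\ell_j(z)+\rho,&j\text{ even},\\ \ell_j(z)+2\rho-4,&j\text{ odd}.\end{cases}
\]
The function $\max_jp_j$ is convex, nonnegative, $3M^2$-Lipschitz and zero at the origin. Let $P$ be its Moreau envelope with parameter $1/(900M^4)$, so that $P\ge\max_jp_j-0.01$. The gradient of $P$ is a subgradient of $\max_jp_j$ at the proximal point. Passing to that point changes each $p_j$ and $\rho$ by at most $0.01$, and multiplies $y$ by a nonnegative scalar. Together with Eq.~\eqref{eq:chain}, this gives two properties.
\begin{enumerate}
\item[(P1)] Always $\|\nabla_zP\|\le M$ and $0\le\ip y{\nabla_yP}\le2\rho$. If $\rho\ge1/2$, then $\ip y{\nabla_yP}\ge\rho$.
\item[(P2)] Let $s$ lie in stage $j$ and let $\|z-\bar z(s)\|\le1/(10M)$. If $j$ is even and $\rho\le1$, or $j$ is odd and $\rho\ge7$, then $p_j$ leads the other pieces by at least $0.8$, so $\nabla_zP=g_j$.
\end{enumerate}

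Let $\tau=M^{-3}$. Choose a $CM^3$-Lipschitz function $\theta:\RR\to[0,1]$ such that $\theta(e^{-\mu s})=1$ when $s$ lies in an odd stage, and $\theta(e^{-\mu s})=0$ when $s\in\RR$ is at distance at least $\tau$ from all odd stages. With $\xi$ uniform on $\{-1,1\}$, define
\[
f(x)=P(z,y)+\frac\mu2\|x\|^2,\qquad f(x;\xi)=f(x)+\xi\sigma\int_0^w\theta,\qquad x_0=(1,0,0).
\]
Then $x^*=0$, $\Delta_0\le2$, and the gradient noise is at most $\sigma$. The samples have smoothness constant at most $C(M^4+M^3\sigma)$. This is below $(100\eta d)^{-1}$, because $(\eta d)^{-1}\ge K\ge M^{50}$.

\subsection{Proofs of Theorem~\ref{thm:lower} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu$ be the first $t\le T$ at which one of the bounds
\begin{equation}\label{eq:tube}
|w_t-e^{-\mu s_t}|\le\tau/1000,\qquad\|z_t-\bar z(s_t)\|\le1/(10M),\qquad\rho_t\le M
\end{equation}
fails, with $\nu=\infty$ if there is none. All estimates below concern steps $t<\min\{\nu,T\}$ and are conditional on $\cF_t$. For these steps $\|x_t\|\le2$ and $\|\nabla f(x_t)\|\le4M^2$. We write $o(1)$ for a quantity that tends to zero uniformly as $K\to\infty$.

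\paragraph{Size of a step.}
Write $v_t=(v^w,v^z,v^y)$. For either normalization, $v_t$ is isotropic and its marginals have at most Gaussian even moments. We have
\[
a_t=\ip{v_t}{\nabla f(x_t)}+\beta_t+\xi_t\sigma\hat\theta_tv^w.
\]
Here $\hat\theta_t$ is the average of $\theta$ between $w_t\pm\alpha_tu^w_t$. The Taylor remainder $\beta_t$ is at most $CM^4c_t\alpha_t\|u_t\|^2$ in absolute value, so $\|\beta_t\|_{L^8}\le CM^4/K$.

Call a step \emph{hot} if its time lies in an odd stage, and \emph{cold} if it lies in an even stage, provided in either case that it is at least $2\tau$ from every change of stage and from time $1$. By Eq.~\eqref{eq:tube}, $\hat\theta_t=1$ on hot steps and $\hat\theta_t=0$ on cold steps, unless $|u^w_t|>d$. This exception has probability at most $2e^{-d^2/2}$. Its contribution below is negligible, since $\eta_t\sigma^2d\le400e^d$.

A step that is not cold has $s_t\ge7/8$. Hence $T-t\le1/(8\eta)\le T/2$, and $\eta_t\le s_t/t\le8\eta$. It follows that
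\begin{equation}\label{eq:size}
\eta_td\,\|a_t\|_{L^8}^2\le C\ \text{ on all steps},\qquad\eta_td\,\|a_t\|_{L^8}^2=o(1)\ \text{ on cold steps}.
\end{equation}

\paragraph{Martingale errors.}
The conditional mean of $x_{t+1}-x_t$ differs from $-\eta_t\nabla f(x_t)$ by at most $C\eta_tM^4/K$. Also
\[
\rho_{t+1}^2-\rho_t^2=M^4\big(-2\eta_ta_t\ip{v^y}{y_t}+\eta_t^2a_t^2\|v^y\|^2\big).
\]
By Eq.~\eqref{eq:size}, the increment of $(w,z)$ has second moment at most $Cm\eta_t/d$, and that of $\rho^2$ has second moment at most $CM^8(\eta_t/d+\eta_t^2)$. These sum to at most $CM^8/K$. By Doob's inequality, the stopped martingale parts of $w$, $z$ and $\rho^2$ all stay below $M^{-4}$ in norm, except with probability $CM^{16}/K\le K^{-1/2}/2$. We work on this event.

\paragraph{The thermometer.}
The conditional mean of the increment of $\rho^2$ is
\[
\eta_tM^4\big(Q_t-2\ip{y_t}{\nabla_yP}+o(1)\big),\qquad Q_t=\eta_t\EE[a_t^2\|v^y\|^2].
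\]
By Eq.~\eqref{eq:size}, $Q_t\le C_3$ for a universal $C_3\ge1$, and $Q_t=o(1)$ on cold steps. On hot steps, averaging over $\xi_t$ gives $Q_t\ge\eta\sigma^2\EE[(\hat\theta_tv^w)^2\|v^y\|^2]\ge50$. By (P1), the mean increment is therefore
\begin{itemize}
\item nonpositive whenever $\rho_t\ge C_3$;
\item at most $-\eta_tM^4/2$ on cold steps with $\rho_t\ge1/2$;
\item at least $\eta_tM^4$ on hot steps with $\rho_t\le8$.
\end{itemize}
A single step changes $\rho^2$ by $o(1)$, and so does the martingale part over any interval. Considering the last visit below $C_3$ shows that $\rho_t\le C_3+1$ up to and including time $\min\{\nu,T\}$. Likewise, a run of cold steps brings $\rho$ below $1/2$ within time $CM^{-4}\le\tau$ and then keeps it below $1$. A run of hot steps brings it above $8$ within time $\tau$ and then keeps it above $7$.

\paragraph{The chain and the clock.}
By (P2), $\nabla_zP(z_t,y_t)=g_j$ during stage $j$, apart from steps of total duration $Cm\tau$. The error $\epsilon_t=z_t-\bar z(s_t)$ thus satisfies $\epsilon_{t+1}=(1-\mu\eta_t)\epsilon_t+\iota_t$, where the partial sums of $\iota_t$ have norm at most
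\[
Cm\tau M+\mu\sum_t\eta_t\|\bar z(s_t)\|+CM^{-4}\le CM^{-3/2}.
\]
Summation by parts bounds $\|\epsilon_t\|$ by twice this quantity. The same argument gives $|w_t-e^{-\mu s_t}|\le CM^{-4}$. Thus Eq.~\eqref{eq:tube} also holds at time $\min\{\nu,T\}$, so $\nu=\infty$. We conclude that
\[
\Delta_T\ge\ell_m(z_T)-4.01\ge m-6\ge cE\log K.
\]

For the last assertion, continue $\frac\mu2\|x\|^2$ linearly in $\|x\|$ beyond radius $3$. Then $f$ is Lipschitz with constant $4M^2\le\sigma$. The run above is unchanged unless $\alpha_t\|u_t\|>1$ for some $t$, which has probability at most $K^{-1/2}/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ye}]
Here $\eta_0\le2\eta$, $2\le\mu\Lambda\le4$ and $(16dL)^{-1}\le\eta\le(8dL)^{-1}$. Also $R\ge\sigma/(40\mu\sqrt\kappa)$ and $\alpha_t\le1/(8d\sqrt\kappa)$. Hence Eq.~\eqref{eq:steps} holds, $(100\eta d)^{-1}\le L$, and $2\sigma^2d/(\mu T)\le E\le\sigma^2/L$.
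\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
Take $G=R=1$ and $x_0=0$. We may assume $1\le A\le\log d$. Write $\Lambda_T=\sum_{t<T}\eta_t$, and let $x^1$ denote the first coordinate.

First use $f(x)=r|x^1-1|$ with $r=\min\{1,1/(4\Lambda_T)\}$. Then $\EE|x_T^1|\le r\Lambda_T\le1/4$, so $\Delta_T\ge r/2$ with probability at least $1/2$. The assumed guarantee forces $\Lambda_T\ge\sqrt{T/d}/(8A)$ for $d^6\le T\le d^7$.

Next use $f(x;\xi)=(\|x\|+\xi x^1)/2$ with a random sign $\xi$, and let $n=\lfloor d/4\rfloor$. A block of $n$ consecutive directions has least singular value at least $\sqrt d/4$ with probability $1-o(1)$. On that event,
\[
\|x_T-x_{T-n}\|^2\ge\frac d{16}\sum_{t=T-n}^{T-1}\eta_t^2a_t^2.
\]
Moreover, $\PP(|a_t|\ge1/4\mid\cF_t)\ge1/4$. Taking $T=n$ gives $\eta_0\le CA$. For $T\ge d$, we have $\sum a_t^2\ge cd$ with probability $1-o(1)$, which gives $\eta_{T-1}\le CA/\sqrt{dT}$. Altogether,
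\begin{equation}\label{eq:Lambda}
\sqrt{T/d}/(8A)\le\Lambda_T\le CA\sqrt{T/d}\qquad(d^6\le T\le d^7).
\end{equation}

Some $T\in(d^6,d^7]$ satisfies $\Lambda_T\le4T\eta_{T-1}$. Otherwise $\Lambda_T\le\Lambda_{T-1}/(1-1/(4T))$ throughout this range, so $\Lambda_{d^7}\le Cd^{1/4}\Lambda_{d^6}$, contradicting Eq.~\eqref{eq:Lambda}. Apply Theorem~\ref{thm:lower} at this $T$, with $K=d$ and $\sigma^2=\min\{1/4,1/(\eta\Lambda_Td)\}$. By Eq.~\eqref{eq:Lambda}, its initial distance lies in $[c/A,1]$, its conditions hold for large $d$, and $E\ge c\sqrt{d/T}/A$. Hence $A\ge c(\log d)/A$.
\end{proof}

\section{Conclusion}

The logarithmic loss in the last iterate of two-point zeroth-order SGD is a property of the method, and it is caused by a state-dependent noise level. Fixing that level with one counter makes every iterate minimax optimal whenever the dimension dominates the time and confidence logarithms. The upper bound uses a known Lipschitz constant for the samples, and we have not optimized its numerical constants. Unbounded noise is not covered, and we do not know whether the additive $\log t$ can be reduced in fixed dimension.

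\appendix

\section{An Auxiliary Lemma}

\begin{lemma}[Extension from a sublevel set]\label{lem:extend}
Let Assumption~\ref{ass} hold with a compact set $\cX=\{f\le\lambda\}$, where $\lambda>f(x^*)$, and let $\Pi$ be the projection onto $\cX$. The functions
\[
\tilde f(x;\xi)=f(\Pi x;\xi)+G\operatorname{dist}(x,\cX)
\]
are $2G$-Lipschitz on $\RR^d$ and agree with the samples on $\cX$. Their mean $\tilde f$ is convex and exceeds $\lambda$ outside $\cX$.
\end{lemma}

\begin{proof}
Outside $\cX$ we have $\tilde f=\lambda+G\operatorname{dist}(\cdot,\cX)$, so only convexity needs proof. The convex function $\inf_{p\in\cX}\{f(p)+G\|x-p\|\}$ equals $\tilde f$ on $\cX$ and is at most $\tilde f$ elsewhere. The signed distance $\mathrm{sd}$ to $\partial\cX$, negative inside, is convex. The function $\lambda+G\,\mathrm{sd}$ equals $\tilde f$ outside $\cX$, and is at most $\tilde f$ inside by the Lipschitz bound. Hence $\tilde f$ is the maximum of two convex functions.
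\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

\subsection{Proof of the Gaussian Coupling}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
Let $g\le1/p$ be the density, and weight the law of a Brownian motion $(X_a)_{a\le1}$ by $g(X_1)$. Under the new measure, $X_1$ has the law of $u$. F\"ollmer's representation \citep{Fo85,Le13} provides a Brownian motion $W$ and an adapted drift $\upsilon$ such that
\[
X_a=W_a+\int_0^a\upsilon\,ds,\qquad\log g(X_1)=\int_0^1\ip\upsilon{dW}+\frac12\int_0^1\|\upsilon\|^2ds.
\]
Therefore
\[
\exp\Big(\frac18\int_0^1\|\upsilon\|^2ds\Big)=g(X_1)^{1/2}\exp\Big(-\frac12\int_0^1\ip\upsilon{dW}-\frac18\int_0^1\|\upsilon\|^2ds\Big).
\]
The last factor has expectation at most one, and $\|X_1-W_1\|^2\le\int_0^1\|\upsilon\|^2ds$.
\end{proof}

\subsection{Proofs for the Steered Diffusion}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Since $T\le e^B$, union bounds over one or two time indices only change constants.

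If $q_t>0$ and $a$ is the last earlier time with $q_a=0$, then
\[
q_t\le n_a^2+\sum_{a<j<t}(n_j^2-3/4)\mathbf 1\{q_j>0\}.
\]
For fixed $a$ and $t$, the right side has a bounded exponential moment by Proposition~\ref{prop:round}. Together with Eq.~\eqref{eq:chi}, this gives $\max q_t\le C'B$ and $\max\chi_t\le C'B$ outside probability $e^{-3B}/2$, for a universal $C'$.

Let $\hat q_t=q_t\mathbf 1\{q_t\le C'B\}$ and $\hat\chi_t=\chi_t\mathbf 1\{\chi_t\le C'B\}$, and let $\lambda=c/B$ with $c$ small. By Eq.~\eqref{eq:chi}, Proposition~\ref{prop:round} and $e^x\le1+xe^x$, conditionally on $\cF_t$,
\[
\EE e^{\lambda\hat\chi_t^2}\le e^{C\lambda},\qquad\EE e^{\lambda\hat q_t\chi_t}\le e^{C\lambda\hat q_t},\qquad\EE e^{\lambda\hat q_t(n_t^2-3/4)}\le1.
\]
Apply Markov's inequality to the three resulting supermartingales. Outside a further probability $e^{-3B}/2$, for every $j\le T-S$ the sums over $T-j\le t<T$ satisfy
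\[
\sum\chi_t^2\le C(j+B^2),\qquad\sum q_t\chi_t\le C\sum q_t+CB^2,\qquad\sum q_t(n_t^2-3/4)\le CB^2.
\]
Summing the identity
\[
q_t/2=q_t^2-q_{t+1}^2+2q_t(n_t^2-3/4)+(n_t^2-1)^2
\]
gives $\sum q_t\le C(j+B^2)$. Hence $U_j:=\sum\chi_t(\chi_t+q_t)\le C(j+B^2)$. By summation by parts, the weighted sum in the lemma is at most
\[
\frac{U_{T-S}}{T-S+B}+\sum_{j=1}^{T-S}\frac{U_j}{(j+B)^2}\le C(B+\log T)\le CB.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Work on the event of Lemma~\ref{lem:good} and assume Eq.~\eqref{eq:hyp}. Until the last line, constants do not depend on $C_2\ge1$. We have
\[
T-t+4C_1B\le N_t\le T-t+6C_1B,\qquad N_{t+1}=N_t+1-2n_t^2\in[N_t/2,2N_t].
\]
Also $\chi_t+q_t\le N_t$ and $\Phi_S\le CB$. Put
\[
\omega_t=\|e_t\|/N_t,\qquad\psi_t=\varphi(x_t)-\varphi(Y_t),\qquad\gamma_t=h_t^2\psi_t/N_t.
\]
Consider an active step, and omit its index $t$ where no confusion arises.

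\paragraph{One step.}
The Brownian increments cancel, so
\[
e_{t+1}=(1-k)e+\pi,\qquad\pi=\tfrac12h^2n^2\int_0^1\nabla\varphi(Y^t(a))\,da-hnr,\qquad\|\pi\|\le C\chi.
\]
Since $N_{t+1}=(1-k)N+1$,
\[
\frac{(1-k)^2}{N_{t+1}}\le\frac{1-k}{N+1}\le\frac1N-\frac{1+n^2}{2N^2},\qquad\frac{1-k}{N_{t+1}}=\frac1N-\frac1{NN_{t+1}}.
\]
Expanding the square gives
\begin{equation}\label{eq:step}
\Phi_{t+1}-\Phi_t\le-\tfrac12(1+n^2)\omega^2+\frac{2\ip e\pi}N+\frac{C(\chi\omega+\chi^2)}N.
\end{equation}

\paragraph{The cross term.}
By It\^o's formula and Eq.~\eqref{eq:phi},
\begin{equation}\label{eq:ito}
|\varphi(p-hnW^t_a)-\varphi(p)|\le h|n|I+h^2n^2/2\le3\chi\qquad(p\in\{x_t,Y_t\},\ a\le1).
\end{equation}
Moreover, $Y^t(a)$ is within $2n^2(1+\omega)$ of $Y_t-hnW^t_a$. Convexity therefore gives
\[
\ip e{\nabla\varphi(Y^t(a))}\le\varphi(Y^t(a)+e)-\varphi(Y^t(a))\le\psi+C(\chi+n^2\omega).
\]
Let $\zeta_t=n_tr_t-\EE[n_tr_t\mid\cF_t]$. By Eq.~\eqref{eq:r}, convexity and Eq.~\eqref{eq:phi},
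\[
2\ip e{nr}=\ip e{\nabla f_{\alpha_t}(x_t)}+2\ip e\zeta\ge\psi-(h-1)d+2\ip e\zeta.
\]
Now $h^2n^2-h=h^2(q_{t+1}-q_t)+h(h-1)$. We also have $\psi\le\Delta_t+d$ and $(h-1)/N\le\varepsilon$. With $X_t=-2h\ip e\zeta/N$, these facts give
\begin{equation}\label{eq:cross}
\frac{2\ip e\pi}N\le(q_{t+1}-q_t)\gamma_t+X_t+2\varepsilon(\Delta_t+2d)+\frac{C\chi(\chi+n^2\omega)}N.
\end{equation}

\paragraph{Summation by parts.}
Write
\[
(q_{t+1}-q_t)\gamma_t=(q_{t+1}\gamma_{t+1}-q_t\gamma_t)-q_{t+1}(\gamma_{t+1}-\gamma_t).
\]
Eq.~\eqref{eq:ito} gives $|\psi_{t+1}-\psi_t|\le C(\chi+n^2\omega)$. Since $|\psi_t|\le N\omega$ and $h_t-h_{t+1}\le\varepsilon\le C/N$,
\[
|\gamma_{t+1}-\gamma_t|\le C\big(\chi+(1+n^2)\omega\big)/N.
\]
Use $q_{t+1}\le q+\chi$. All remainder terms that are linear in $\omega$, here and in Eqs.~\eqref{eq:step} and~\eqref{eq:cross}, then total at most
\[
\frac{C(1+n^2)\omega(\chi+q)}N\le\tfrac14(1+n^2)\omega^2+\frac{C\chi(\chi+q)}N.
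\]
This follows from Young's inequality, $1+n^2\le\chi$ and $\chi+q\le N$. The boundary terms satisfy $|q_t\gamma_t|\le4q_t\sqrt{\Phi_t/N_t}\le\Phi_t/2+CB$. If steps $S,\dots,j-1$ are active, summing over them and using Lemma~\ref{lem:good} and Eq.~\eqref{eq:hyp} gives
\begin{equation}\label{eq:sum}
\tfrac12\Phi_j+\tfrac14\cE_j\le CB+\sum_{t=S}^{j-1}X_t.
\end{equation}

\paragraph{The martingale.}
Set $X_t$ to zero unless $q_t\le C_1B$ and $\Phi_t\le C_2B$. This condition is $\cF_t$-measurable, holds on active steps, and implies $\omega_t\le\sqrt{C_2}$. The vector $\zeta_t$ is conditionally centered and $\|\zeta_t\|\le C\chi_t$. For $\lambda=c/\sqrt{C_2}$, Eq.~\eqref{eq:chi} therefore gives
\[
\EE[e^{\lambda X_t}\mid\cF_t]\le e^{C\lambda^2\omega_t^2}\le e^{\lambda\omega_t^2/16}.
\]
By Ville's inequality, outside probability $e^{-3B}$, the sum in Eq.~\eqref{eq:sum} is at most $\cE_j/16+3B/\lambda$ for all such $j$. Hence $\Phi_j+\cE_j\le C\sqrt{C_2}\,B$, which is at most $C_2B$ once $C_2$ is large. By induction, every step is active and $\Phi_T\le C_2B$. Finally, $\|e_T\|^2=N_T\Phi_T\le6C_1C_2B^2$.
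\end{proof}

\subsection{Proof of the Gibbs Estimate}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
We have $\varphi(z)-\inf\varphi\le2B$. By It\^o's formula and convexity, $\|Z_s-z\|^2$ has drift at most $d+2B\le3B$, and it starts below $AB$. Fix $J_1\ge8$ and put $R_1^2=J_1AB$. For $\|Z_s-z\|$ to reach $R_1$ by time $A$, the martingale part must reach $R_1^2/2$ with quadratic variation at most $4R_1^2A$. This has probability at most $e^{-J_1B/32}$.

The diffusion has bounded drift and is symmetric with respect to the possibly infinite measure $\mathsf m(dy)=e^{-\varphi(y)}dy$. Hence the law of $Z_s$ is at most $\mathsf m/\mathsf m(V_0)$, where $V_0$ is the initial ball. For $a>0$, let
\[
V=\{y:\|y-z\|\le R_1,\ \varphi(y)>\varphi(z)+a\}.
\]
The map $y\mapsto z+J_1^{-1/2}(y-z)$ sends $V$ into $V_0$. By convexity, it lowers $\varphi$ by at least $a/2$ on $V$. A change of variables gives
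\[
\PP(Z_s\in V)\le\mathsf m(V)/\mathsf m(V_0)\le J_1^{d/2}e^{-a/2}.
\]
Apply this at each integer time $s\le A$. Over the following unit interval, $\varphi(Z)$ rises by at most $1/2$ plus the largest Brownian displacement. By Doob's inequality, that displacement exceeds $a$ with probability at most $2^{d/2}e^{-a^2/4}$. Altogether,
\[
\PP\Big(\sup_{s\le A}\varphi(Z_s)>\varphi(z)+2a+1\Big)\le e^{-J_1B/32}+(A+1)\big(J_1^{d/2}e^{-a/2}+2^{d/2}e^{-a^2/4}\big).
\]
Since $d\le B$ and $A\le Ce^B$, it suffices to take $J_1$ large and then $a$ a large multiple of $B$.
\end{proof}

\end{document}
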